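# NOISY FIRST-ORDER ARCH SERIES WITH NONSMOOTH BOUNDED INNOVATIONS: A COVERING CRITERION FOR UNIFORM RATES BEYOND DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary signal $Y_t=f_1(Y_{t-1})+f_2(Y_{t-1})e_t$ is observed in independent additive noise of known law with an exponential moment, such as Gaussian noise of any variance. The innovations are bounded and have a known piecewise analytic density, whose derivative of order $b-1$ is the first to jump at each break point $\omega_i$. The functions $f_1,f_2$ are unknown members of a Gevrey class. The slopes of the maps $f_1+\omega_if_2$ are bounded away from zero and at most $A<1$ in modulus.

Suppose that the images of the range of the signal under these maps cover that range, as they do when the slopes are at least $1/2$ in modulus. Then $f_1$, $f_2$ and their derivatives can be estimated uniformly and almost surely at the rate $n^{-1/2+o(1)}$. A regression function on the hidden signal with $s$ bounded derivatives can be estimated at the rate $\exp[-\{s+o(1)\}\{b^{-1}\ln(1/A)\ln n\}^{1/2}]$.

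For Gaussian noise, the constant in this exponent cannot be improved at the linear autoregression with coefficient $A$, and independent sampling permits only a logarithmic rate. If the covering fails for an analytic model, the regression rate is again at best logarithmic, and no polynomial rate for $f_1$ holds over a Gevrey neighbourhood of order greater than one.

**Keywords.** Errors in variables; nonlinear autoregression; filtering; deconvolution; uniform strong consistency; minimax rates.

## 1. INTRODUCTION

Let $\{Y_t\}$ be the stationary solution of the nonlinear autoregressive conditional heteroskedastic (ARCH) equation

$$Y_t=f_1(Y_{t-1})+f_2(Y_{t-1})e_t \tag{1.1}$$

and suppose that it is recorded only through

$$X_t=Y_t+\varepsilon_t,\qquad t=1,\ldots,n. \tag{1.2}$$

Here $\{e_t\}$ and $\{\varepsilon_t\}$ are independent sequences of independent and identically distributed (i.i.d.) variables. We consider two problems. One is to estimate $f_1$ and $f_2$. The other arises when a response $Z_t$ is recorded with $X_t$, and is to estimate

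$$m(y)=E\{\psi(Z_t)\mid Y_t=y\}. \tag{1.3}$$

Masry (1996) proved that local polynomial regression estimates for mixing series converge uniformly and almost surely at the rates that Stone (1982) had found optimal for independent data. Hansen (2008), Kong, Linton and Xia (2010) and Chen and Christensen (2015) reached the same conclusion in other settings. Masry singled out the identification of ARCH models and the filtering model (1.2) as applications. His theory needs observations of the signal in both cases. The two applications meet in (1.1)–(1.2), where no such observations exist. The nonparametric stochastic volatility model, in which $X_t$ is a log squared return, has this form.

The known rates for this problem are those of deconvolution. For independent data and Gaussian noise, the optimal rate for a finitely smooth $m$ is a power of $\ln n$ (Fan and Truong, 1993). Even analytic densities can be recovered only at a rate slower than every power of $n$ (Butucea and Tsybakov, 2008). Deconvolution estimators were carried over to mixing series by Fan and Masry (1992), and to hidden autoregressions and Markov chains by Franke, Härdle and Kreiss (2003), Comte (2004), Lacour (2008) and Comte, Lacour and Rozenholc (2010). These are the closest earlier results. Their estimators average functions of a fixed number of consecutive observations. With Gaussian noise, their bounds are polynomial only if the function being deconvolved has a Fourier transform of Gaussian decay, which is impossible for the density of a bounded signal.

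We show that serial dependence can remove this barrier. Assume that the laws of $e_t$ and $\varepsilon_t$ are known, that $e_t$ is bounded and has a density with finitely many breaks $\omega_i$, and that the dynamics are contracting and Gevrey smooth, with monotone maps $S_i=f_1+\omega_if_2$. Section 2 gives the exact conditions. Let $I$ be the range of the signal. The decisive property is

$$I=\bigcup_iS_i(I). \tag{1.4}$$

(i) Under (1.4), $f_1$ and $f_2$ can be estimated uniformly on $I$ at the rate $n^{-1/2+o(1)}$, at every noise level (Theorem 2).

(ii) Under (1.4), a regression function with $s$ bounded derivatives can be estimated at the rate $\exp[-\{s\kappa_0+o(1)\}(\ln n)^{1/2}]$, with an explicit $\kappa_0$ that does not involve the noise (Theorem 3). For Gaussian noise, $\kappa_0$ is optimal already for a known linear signal of maximal slope (Theorem 4).

(iii) If (1.4) fails for an analytic model with Gaussian noise, both conclusions fail (Theorem 5).

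For example, let $Y_t=\alpha Y_{t-1}+e_t$ with uniform innovations and Gaussian noise. The minimax uniform rate for $m$ is $\exp[-\{s+o(1)\}\{\ln(1/\alpha)\ln n\}^{1/2}]$ when $1/2\leq\alpha<1$. It is at best logarithmic when $0<\alpha<1/2$.

This example also shows the mechanism. Gaussian noise of variance $\tau^2$ damps an oscillation of frequency $\nu$ by the factor $\exp(-\tau^2\nu^2/2)$. Conditioning on $Y_{t-1}$ instead turns an oscillation of frequency $\nu$ in $Y_t$ into one of frequency $\alpha\nu$, at a cost of roughly $1/\nu$. After about $\ln\nu/\ln(1/\alpha)$ steps into the past, the frequency is low enough to be seen through the noise. The total damping is only about $\exp[-(\ln\nu)^2/\{2\ln(1/\alpha)\}]$. Theorem 1 proves this for arbitrary functions and nonlinear dynamics, where the difficulty is to exclude cancellation. The estimators accordingly use a number of lags that grows with $n$.

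Several ingredients have precedents. Removing noise from polynomial moments is standard (Hausman, Newey, Ichimura and Powell, 1991; Wu and Yang, 2020). Hu and Shum (2012) and Gassiat, Le Corff and Lehéricy (2020) use neighbouring observations to identify hidden dynamics. Lalley (1999) uses long windows to remove small bounded noise from deterministic hyperbolic orbits. The maps $S_i$ are versions of the skeleton of Tong (1990), and the estimates of Section 3 are in the spirit of Lasota and Yorke (1973). Breaks in an error density are known to improve rates when they are visible in the data (Jirak, Meister and Reiss, 2014). Here Gaussian noise makes every joint density of the $X_t$ analytic. We know of no earlier result of type (i) or (ii) for a signal with a nondegenerate innovation density.

Section 2 states the conditions and defines the estimators. Section 3 proves the basic inequality. Section 4 derives the almost sure rates, and Section 5 gives the lower bounds.

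## 2. THE MODEL AND THE ESTIMATORS

CONDITION 1. The innovations have mean zero, variance $\sigma^2$ and a known density $g$. There are an integer $b\geq1$ and points $-1=\omega_1<\cdots<\omega_k=1$ with the following properties.

(a) The density is positive on $(-1,1)$ and zero outside $[-1,1]$. On each $(\omega_i,\omega_{i+1})$ it equals a function $g_i$ that is analytic near $[\omega_i,\omega_{i+1}]$.

(b) Its derivatives of order less than $b-1$ are continuous on $R$, and $g^{(b-1)}$ has a jump $\Delta_i\neq0$ at each $\omega_i$.

The uniform and truncated normal densities have $b=1$. The triangular density has $b=2$.

Write $f=(f_1,f_2)$, $F(y,e)=f_1(y)+ef_2(y)$ and $S_i=F(\cdot,\omega_i)$. Fix constants $B\geq1$, $0<a\leq A<1$, $v_0>0$, $\gamma\geq1$ and $C_1>0$.

CONDITION 2. The pair $f$ belongs to the class $\mathcal F$ of smooth functions on $[-B,B]$ such that, for $|y|\leq B$ and $|e|\leq1$,

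(a) $|F(y,e)|\leq B$, $|\partial_yF(y,e)|\leq A$ and $f_2(y)\geq v_0$;

(b) $|S_i'(y)|\geq a$ for every $i$;

(c) $|f_j^{(r)}(y)|\leq C_1^{r+1}(r!)^\gamma$ for $j=1,2$ and all $r\geq0$.

A function with bounds of the form (c) is called Gevrey of order $\gamma$. Order one means analytic. Every order $\gamma>1$ admits compactly supported cut-off functions.

By (a), iterating (1.1) expresses $Y_t$ as a continuous function of $(e_t,e_{t-1},\ldots)\in[-1,1]^\infty$. Its range $I=I_f$ is therefore a compact interval, and it is the support of $Y_t$. We have $F(I\times[-1,1])=I$ and $|I|\geq2v_0$. The transition density and the stationary density are

$$p(x,y)=\frac1{f_2(x)}\,g\left\{\frac{y-f_1(x)}{f_2(x)}\right\},\qquad \pi(y)=Ep(Y_0,y). \tag{2.1}$$

The density $\pi$ is positive at every interior point $y$ of $I$. Indeed, the sets $\{x\in I:S_1(x)<y\}$ and $\{x\in I:S_k(x)>y\}$ are relatively open and nonempty, and they cover $I$. Hence they intersect, and $p(x,y)>0$ on their intersection.

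Let $\tilde Y_t$ be generated by another $\tilde f\in\mathcal F$ from the same innovations. Contraction gives

$$|Y_t-\tilde Y_t|\leq\frac{\delta(f,\tilde f)}{1-A},\qquad \delta(f,\tilde f)=\sup_{I_f}\,(|f_1-\tilde f_1|+|f_2-\tilde f_2|). \tag{2.2}$$

CONDITION 3. The true $f$ has the covering property (1.4).

The interval $S_1(I)$ contains the left end of $I$, and $S_k(I)$ contains the right end. Thus Condition 3 is automatic if $a\geq1/2$. If $k=2$ and $f_2$ is constant, it says that the range of the signal is at least twice as long as the range of $f_2e_t$.

CONDITION 4. The law of $\varepsilon_t$ is known, and $E\exp(\lambda|\varepsilon_t|)<\infty$ for some $\lambda>0$.

This includes the Gaussian law and the log chi-squared law of stochastic volatility. The last condition is needed only for (1.3). Fix an integer $s\geq1$ and a constant $C_2\geq1$. Let $\mathcal M$ be the class of functions in $C^s[-B,B]$ whose derivatives of orders $0,\ldots,s$ are bounded by $C_2$.

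CONDITION 5. The response $Z_t$ is a fixed function of $(Y_t,\xi_t)$, where $\{\xi_t\}$ is i.i.d. and independent of $\{e_t,\varepsilon_t\}$. Moreover $E\{\psi^2(Z_t)\mid Y_t\}\leq C_2$ and $m\in\mathcal M$.

Below, $C$ and $c$ are positive constants that may change from line to line. In Sections 3 and 4 they do not depend on $f$, $m$ or $n$.

Define polynomials $H_j$ by

$$\sum_{j\geq0}H_j(x)\frac{z^j}{j!}=\frac{\exp(xz)}{E\exp(z\varepsilon_0)}.$$

Cauchy's formula on a small circle gives, for $|y|\leq B$,

$$EH_j(y+\varepsilon_0)=y^j,\qquad EH_j^2(y+\varepsilon_0)\leq C^{j+1}(j!)^2. \tag{2.3}$$

Let $\mathcal J(d)$ be the set of multi-indices $\boldsymbol j=(j_0,\ldots,j_d)$ with $j_0+\cdots+j_d\leq d$. It has at most $2^{2d+1}$ elements. Put $\boldsymbol Y_t^{\boldsymbol j}=\prod_{l=0}^dY_{t-l}^{j_l}$ and

$$\hat\mu_{\boldsymbol j}=\frac1{n-d}\sum_{t=d+1}^n\prod_{l=0}^dH_{j_l}(X_{t-l}),\qquad \hat\mu^\psi_{\boldsymbol j}=\frac1{n-d}\sum_{t=d+1}^n\psi(Z_t)\prod_{l=0}^dH_{j_l}(X_{t-l}). \tag{2.4}$$

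These are unbiased for $E_f\boldsymbol Y_0^{\boldsymbol j}$ and $E_f\{m(Y_0)\boldsymbol Y_0^{\boldsymbol j}\}$. Take

$$d_n=\lceil(\ln\ln n)^{2\gamma+1/2}\rceil,\qquad d_n'=\lceil(\ln n)^{2/3}\rceil.$$

The estimators $\hat f$ and $\hat m$ minimize, respectively,

$$\max_{\boldsymbol j\in\mathcal J(d_n)}|\hat\mu_{\boldsymbol j}-E_{\tilde f}\boldsymbol Y_0^{\boldsymbol j}|\ \text{ over }\tilde f\in\mathcal F,\qquad \max_{\boldsymbol j\in\mathcal J(d_n')}|\hat\mu^\psi_{\boldsymbol j}-E_{\hat f}\{\tilde m(Y_0)\boldsymbol Y_0^{\boldsymbol j}\}|\ \text{ over }\tilde m\in\mathcal M. \tag{2.5}$$

To ensure existence and measurability, we take the first member of a uniformly dense sequence that comes within $1/n$ of the infimum.

## 3. RECOVERY OF A FUNCTION FROM ITS LAGGED MOMENTS

### 3.1. *Main results*

Conditions 1–3 hold throughout this section. Let $\|\cdot\|$ be the supremum norm on $I$ and let $\|\beta\|_r=\max_{0\leq i\leq r}\|\beta^{(i)}\|$. Let $\|\beta\|_{-1}$ be the supremum norm of the primitive of $\beta$ that vanishes at the left end of $I$.

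THEOREM 1. *Let $s\geq1$ be an integer and let $A<\theta<1$. There is a constant $C$ with the following property. If $\nu\geq2$, $\beta\in C^s(I)$, $\|\beta^{(s)}\|\leq\nu^s\|\beta\|$ and $d\geq C\ln\nu$, then*

$$\max_{\boldsymbol j\in\mathcal J(d)}|E\{\beta(Y_0)\boldsymbol Y_0^{\boldsymbol j}\}|\geq\|\beta\|\exp\left\{-\frac{b(\ln\nu)^2}{2\ln(1/\theta)}-C\ln\nu\right\}. \tag{3.1}$$

The number $\nu$ plays the role of the frequency of $\beta$. The proof rests on four lemmas. The first is a classical interpolation inequality.

LEMMA 1. *If $h\in C^N(I)$, $N\geq1$, $0<w\leq|I|$ and $0\leq i\leq N$, then*

$$\|h^{(i)}\|\leq(2N^2/w)^i\,(\|h\|+w^N\|h^{(N)}\|/N!).$$

For $0\leq l<k$ define an operator on $C(I)$ by

$$P_l\beta(x)=E\{Y_1^l\beta(Y_1)\mid Y_0=x\}.$$

Let $\mathcal P_q$ be the set of all products of $q$ of these operators. The next lemma says that each factor smooths by $b$ derivatives, and that the family as a whole smooths by no more.

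LEMMA 2. *There is a constant $C_0\geq1$, independent of $q\geq1$ and $r\geq0$, such that each $P\in\mathcal P_q$ maps $C^r(I)$ into $C^{r+bq}(I)$ and*

$$\max_{P\in\mathcal P_q}\|(P\beta)^{(r+bq)}\|\leq C_0^qA^{qr}\|\beta^{(r)}\|+C_{q,r}\|\beta\|_{r-1}, \tag{3.2}$$

$$\max_{P\in\mathcal P_q}\|(P\beta)^{(bq)}\|\geq C_0^{-q}a^{bq^2}\|\beta\|-C_{q,0}\|\beta\|_{-1}. \tag{3.3}$$

For $q,r\geq1$ put $N=r+bq$ and

$$\rho(q,r)=(4N^2)^{1+bq/r}\,(4C_0^{2q}a^{-bq^2})^{1/r}A^q. \tag{3.4}$$

Observe that $\rho(q,q^2)^{1/q}\to A$ as $q\to\infty$. Measuring frequency by a derivative of high order thus makes all constant factors negligible.

LEMMA 3. *Given $q,r\geq1$, there are $\eta,c>0$ with the following property. Suppose that $\beta\in C^r(I)$, $\|\beta\|_{-1}<\eta\|\beta\|$ and $\|\beta^{(r)}\|\leq\nu^r\|\beta\|$ with $\nu>0$. Then $\nu\geq1$, and for some $P\in\mathcal P_q$ the function $h=P\beta$ satisfies*

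$$\|h\|\geq c\nu^{-bq}\|\beta\|,\qquad\|h^{(i)}\|\leq\{\rho(q,r)\nu\}^i\|h\|\quad(1\leq i\leq N). \tag{3.5}$$

The functions excluded by Lemma 3 can be detected without lags.

LEMMA 4. *Given $\eta>0$, there are $J$ and $c>0$ such that every $\beta\in C(I)$ with $\|\beta\|_{-1}\geq\eta\|\beta\|$ satisfies $\max_{0\leq j\leq J}|E\{\beta(Y_0)Y_0^j\}|\geq c\|\beta\|$.*

### 3.2. *Proofs*

PROOF OF LEMMA 1. The case $i=N$ is trivial. Otherwise fix $x\in I$ and a subinterval of length $w$ containing $x$. Let $T$ be the Taylor polynomial of $h$ at $x$ of degree $N-1$. On the subinterval, $|T|\leq\|h\|+w^N\|h^{(N)}\|/N!$. Markov's inequality states that differentiation multiplies the supremum of a polynomial of degree at most $N$ on such an interval by at most $2N^2/w$ (Cheney, 1966). Apply it $i$ times and use $h^{(i)}(x)=T^{(i)}(x)$. □

PROOF OF LEMMA 2. Let $h(y)=y^l\beta(y)$, and let $h_j$ be its $j$-fold primitive from the left end of $I$. We have $\|h_1\|_r\leq C_r\|\beta\|_{r-1}$; for $r=0$ this follows by integration by parts. Consequently

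$$\|h_b\|_{r+b-1}+\|h_{b+1}\|_{r+b}\leq C_r\|\beta\|_{r-1}. \tag{3.6}$$

Now $P_l\beta(x)=\int h\{F(x,e)\}g(e)\,de$. Integrate by parts $b+1$ times on each $(\omega_i,\omega_{i+1})$. With $\Delta_i'$ denoting the jump of $g^{(b)}$ at $\omega_i$, Condition 1(b) gives

$$P_l\beta=(-f_2)^{-b}\sum_i\Delta_i\,h_b\circ S_i+(-f_2)^{-b-1}\left[\sum_i\Delta_i'\,h_{b+1}\circ S_i+\int h_{b+1}\{F(\cdot,e)\}g^{(b+1)}(e)\,de\right].$$

Thus $P_l\beta\in C^{r+b}(I)$. By (3.6) and the chain rule,

$$\|P_l\beta\|_{r+b-1}\leq C_r\|\beta\|_{r-1}, \tag{3.7}$$

$$(P_l\beta)^{(r+b)}=(-f_2)^{-b}\sum_{i=1}^k\Delta_i\,S_i^l\,(S_i')^{r+b}\,\beta^{(r)}\circ S_i+R_l,\qquad\|R_l\|\leq C_r\|\beta\|_{r-1}. \tag{3.8}$$

Here $S_i^l$ is an ordinary power. It follows at once that, with $C_0$ independent of $r$,

$$\|(P_l\beta)^{(r+b)}\|\leq C_0A^r\|\beta^{(r)}\|+C_r\|\beta\|_{r-1}. \tag{3.9}$$

For the converse, the points $S_1(x),\ldots,S_k(x)$ lie in $[-B,B]$ and are separated by at least $v_0\min_i(\omega_{i+1}-\omega_i)$. The Vandermonde matrix $\{S_i(x)^l\}$ therefore has a uniformly bounded inverse. By Condition 3, $|\beta^{(r)}|$ attains its maximum at a point of the form $S_i(x)$ with $x\in I$. Solve the $k$ equations (3.8) at this $x$ for their $i$th term. After enlarging $C_0$, we obtain

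$$\max_l\|(P_l\beta)^{(r+b)}\|\geq C_0^{-1}a^r\|\beta^{(r)}\|-C_r\|\beta\|_{r-1}. \tag{3.10}$$

Iterating (3.7) gives $\|P\beta\|_{r+bi-1}\leq C_{i,r}\|\beta\|_{r-1}$ for $P\in\mathcal P_i$. Use this to bound the lower-order terms. Then (3.2) follows by applying (3.9) at the orders $r,r+b,\ldots,r+(q-1)b$. Likewise (3.3) follows by applying (3.10) at the orders $0,b,\ldots,(q-1)b$. □

PROOF OF LEMMA 3. Normalize so that $\|\beta\|=1$. Lemma 1, applied to the primitive of $\beta$ with a small $w$, shows that for every $\epsilon>0$

$$1\leq\|\beta\|_{r-1}\leq\epsilon\|\beta^{(r)}\|+C_\epsilon\|\beta\|_{-1}.$$

If $\eta\leq1/(2C_\epsilon)$, this gives $1\leq\|\beta\|_{r-1}\leq2\epsilon\nu^r$. By taking $\epsilon$ and then $\eta$ small, we may therefore assume that $\nu\geq1$, that $\rho(q,r)\nu\geq4N^2/|I|$, and that the last terms of (3.2) and (3.3) are negligible. More precisely, some $h=P\beta$ with $P\in\mathcal P_q$ satisfies

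$$\|h^{(bq)}\|\geq\tfrac12C_0^{-q}a^{bq^2},\qquad\|h^{(N)}\|\leq2C_0^qA^{qr}\nu^r. \tag{3.11}$$

Hence $\|h^{(N)}\|\leq\mu^r\|h^{(bq)}\|$, where $\mu=(4C_0^{2q}a^{-bq^2})^{1/r}A^q\nu$.

Let $w$ be the largest number in $(0,|I|]$ with $w^N\|h^{(N)}\|/N!\leq\|h\|$. By Lemma 1,

$$\|h^{(i)}\|\leq(4N^2/w)^i\|h\|,\qquad1\leq i\leq N.$$

If $w<|I|$, the inequality defining $w$ is an equality, and so

$$w^{-N}\|h\|\leq\|h^{(N)}\|\leq\mu^r(4N^2/w)^{bq}\|h\|.$$

This gives $1/w\leq\mu(4N^2)^{bq/r}$, that is, $4N^2/w\leq\rho(q,r)\nu$. If $w=|I|$, the same bound holds by our choice of $\eta$. The second part of (3.5) follows. Its case $i=bq$ and (3.11) give the first part. □

PROOF OF LEMMA 4. Suppose not. Then there are $f^{[u]}\in\mathcal F$, with ranges $I_u$ and densities $\pi_u$, and functions $\beta_u\in C(I_u)$ such that

$$\|\beta_u\|=1,\qquad\|\beta_u\|_{-1}\geq\eta,\qquad\int y^j\beta_u\pi_u\,dy\to0\ \text{ for every }j.$$

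Extend $\beta_u$ by zero. Along a subsequence, $f^{[u]}$ converges uniformly to some $f\in\mathcal F$, and $\beta_u$ converges to some $\beta$ in the weak* topology of $L_\infty[-B,B]$. By (2.2), the end points of $I_u$ converge to those of $I_f$. By (2.1), (2.2) and the continuity of translation and dilation in $L_1$, we also have $\pi_u\to\pi$ in $L_1$.

All moments of $\beta\pi$ therefore vanish. Since $\pi>0$ inside $I_f$ and $\beta=0$ outside it, $\beta=0$ almost everywhere. The primitives of the $\beta_u$ are uniformly Lipschitz and tend to zero pointwise, hence uniformly. This contradicts $\|\beta_u\|_{-1}\geq\eta$. □

PROOF OF THEOREM 1. Assume $\beta\neq0$. Fix $q$ with $\rho(q,q^2)\leq\theta^q$. Let $\eta$ be small enough for Lemma 3 with each of the pairs $(q^2,s)$ and $(q,q^2)$. We apply that lemma repeatedly, and stop as soon as the current function $h$ satisfies $\|h\|_{-1}\geq\eta\|h\|$. If $\beta$ itself does so, Lemma 4 proves the theorem.

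Otherwise use the pair $(q^2,s)$ once. This gives $\beta_0\in C^{q^2}(I)$ and a number $\nu_0$ with $2\leq\nu_0\leq C\nu$ such that

$$\|\beta_0\|\geq c\nu^{-bq^2}\|\beta\|,\qquad\|\beta_0^{(q^2)}\|\leq\nu_0^{q^2}\|\beta_0\|.$$

From then on use the pair $(q,q^2)$. With $\nu_i=\theta^{qi}\nu_0$ we obtain functions $\beta_i$ satisfying

$$\|\beta_i^{(q^2)}\|\leq\nu_i^{q^2}\|\beta_i\|,\qquad\|\beta_{i+1}\|\geq c\nu_i^{-bq}\|\beta_i\|.$$

The procedure can continue past $\beta_i$ only if $\nu_i\geq1$. It therefore stops at some $T\leq1+\ln\nu_0/\{q\ln(1/\theta)\}$. Comparison with an integral gives

$$\sum_{i<T}bq\ln\nu_i\leq bq\ln\nu_0+\frac{b(\ln\nu_0)^2}{2\ln(1/\theta)}.$$

Thus $\|\beta_T\|$ is bounded below by the right-hand side of (3.1).

Finally, $\beta_T=P_{l_{L-1}}\cdots P_{l_0}\beta$ with $L\leq C\ln\nu$. By the Markov property and stationarity,

$$E\{\beta_T(Y_0)Y_0^j\}=E\{\beta(Y_0)\,Y_0^{l_0}Y_{-1}^{l_1}\cdots Y_{-L+1}^{l_{L-1}}Y_{-L}^j\}.$$

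By Lemma 4, this has modulus at least $c\|\beta_T\|$ for some $j\leq J$. The monomial on the right has degree at most $(k-1)L+J\leq C\ln\nu$. □

## 4. UNIFORM STRONG CONSISTENCY OF THE ESTIMATORS AND THEIR DERIVATIVES: RATES OF CONVERGENCE

### 4.1. *Main results*

In this section $n$ is a power of two. For other sample sizes we use the first $2^{\lfloor\log_2n\rfloor}$ observations. The almost sure bounds then hold along all integers, because the proofs leave room for constant factors.

LEMMA 5. *Let Conditions 1, 2 and 4 hold and let $2\leq d\leq n/2$. With probability at least $1-(\ln n)^{-2}$,*

$$\max_{\boldsymbol j\in\mathcal J(d)}|\hat\mu_{\boldsymbol j}-E\hat\mu_{\boldsymbol j}|\leq n^{-1/2}(\ln n)\exp(Cd\ln d).$$

*Under Condition 5 the same holds for $\hat\mu^\psi_{\boldsymbol j}$.*

Put

$$r_n=n^{-1/2}\exp\{(\ln\ln n)^{2\gamma+1}\}=n^{-1/2+o(1)}.$$

THEOREM 2. *Let Conditions 1–4 hold and fix $i\geq0$. There is an $n_0$, independent of $f$, such that for $n\geq n_0$*

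$$\sup_{y\in I}\{|\hat f_1^{(i)}(y)-f_1^{(i)}(y)|+|\hat f_2^{(i)}(y)-f_2^{(i)}(y)|\}\leq r_n \tag{4.1}$$

*with probability at least $1-(\ln n)^{-2}$. Almost surely, (4.1) holds for all large $n$.*

The exponent $1/2$ cannot be improved in general. In Gaussian noise, two signals that differ by a small multiple of $n^{-1/2}$ cannot be told apart consistently.

Theorem 2 also solves the filtering problem of Masry (1996) for these signals, without any observation of the signal.

COROLLARY 1. *Let Conditions 1–4 hold and fix $d$. Almost surely, the laws of $(Y_1,\ldots,Y_d)$ under $\hat f$ and under $f$ are at total variation distance $O(r_n)$. If the noise is Gaussian, the filters $E\{\psi(Y_d)\mid(X_1,\ldots,X_d)=\boldsymbol x\}$ computed under $\hat f$ and under $f$ differ by $O(r_n)$ almost surely. This holds uniformly over $\boldsymbol x$ in a compact set and over all measurable $\psi$ with $|\psi|\leq1$.*

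We turn to the regression function. Define

$$\kappa_0=\{b^{-1}\ln(1/A)\}^{1/2}.$$

THEOREM 3. *Let Conditions 1–5 hold, let $0<\kappa<\kappa_0$ and let $0\leq i<s$. There is an $n_0$, independent of $f$ and $m$, such that for $n\geq n_0$*

$$\sup_{y\in I}|\hat m^{(i)}(y)-m^{(i)}(y)|\leq\exp\{-(s-i)\kappa(\ln n)^{1/2}\} \tag{4.2}$$

*with probability at least $1-2(\ln n)^{-2}$. Almost surely, (4.2) holds for all large $n$.*

REMARK 1. The estimators (2.5) serve to determine the attainable rates, and we make no claim about their computation or their behaviour in moderate samples. The results do not cover unknown innovation or noise laws, higher-order dynamics, or smooth innovation densities such as the Gaussian. The optimal rate for $f_1,f_2$ of finite smoothness is also left open.

### 4.2. *Proofs*

PROOF OF LEMMA 5. It suffices to treat $\hat\mu^\psi_{\boldsymbol j}$, since $\psi\equiv1$ gives $\hat\mu_{\boldsymbol j}$. Let $U_t$ be its $t$th summand. By (2.3) and conditional independence, $EU_t^2\leq\exp(Cd\ln d)$.

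For $l>d$, the variables $U_t$ and $U_{t+l}$ are conditionally independent given the signal. Their covariance is therefore that of $\Gamma_t$ and $\Gamma_{t+l}$, where $\Gamma_t=m(Y_t)\boldsymbol Y_t^{\boldsymbol j}$. Replacing all innovations up to time $t$ by independent copies changes $\Gamma_{t+l}$ by at most $C^dA^{l-d}$ and makes it independent of $\Gamma_t$. The covariance is thus at most $C^dA^{l-d}$ in modulus.

It follows that $\operatorname{var}(\hat\mu^\psi_{\boldsymbol j})\leq n^{-1}\exp(Cd\ln d)$. Chebyshev's inequality and a union bound finish the proof. □

PROOF OF THEOREM 2. Write $\ell=\ln\ln n$ and $d=d_n$, and work on the event of Lemma 5. The rest of the argument is deterministic, and we write $\tilde f$ for the value of $\hat f$. Since $f$ is a competitor in (2.5),

$$\max_{\boldsymbol j\in\mathcal J(d)}|(E_f-E_{\tilde f})\boldsymbol Y_0^{\boldsymbol j}|\leq n^{-1/2}\exp(Cd\ln d). \tag{4.3}$$

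We use two facts about a function $h$ with $|h^{(r)}|\leq C^{r+1}(r!)^\gamma$ on $[-B,B]$. First, Lemma 1 with $N=\lceil\ln n\rceil$ and $w=N^{-\gamma}$ gives, for large $n$,

$$\|h^{(i)}\|\leq\exp(C_i\ell)(\|h\|+1/n). \tag{4.4}$$

Second, for every large $M$ we can write $h=T+R$, where $T$ is a polynomial of degree at most $M$ and

$$|R|+|R'|\leq C\exp(-cM^{1/\gamma})\quad\text{on }[-B,B]. \tag{4.5}$$

Indeed, Jackson's theorem approximates any $u\in C^N[-B,B]$ by a polynomial of degree at most $M'\geq2N$ with error at most $(4B/M')^N\sup|u^{(N)}|$ (Cheney, 1966). Apply it to $u=h'$ with $M'=M-1$ and $N=\lfloor cM^{1/\gamma}\rfloor$, and integrate. Since $T$ is bounded by a constant on $[-1,1]$, the moduli of its coefficients sum to at most $C^M$.

Let $\delta=\delta(f,\tilde f)$, and suppose that $\delta>1/n$. The conditional moments $m_r(y)=E_f(Y_1^r\mid Y_0=y)$ are

$$m_1=f_1,\qquad m_2=f_1^2+\sigma^2f_2^2.$$

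Define $\tilde m_r$ in the same way from $\tilde f$. All four functions are Gevrey of order $\gamma$ with uniform constants. Since $f_2,\tilde f_2\geq v_0$, there is an $r\in\{1,2\}$ for which $\beta=m_r-\tilde m_r$ satisfies $\|\beta\|\geq c\delta$. By (4.4), $\|\beta'\|\leq\exp(C\ell)\|\beta\|$.

Theorem 1 with $s=1$ now provides a monomial $V$ in $Y_0,Y_{-1},\ldots$, whose degree and largest lag are at most $C\ell$, such that

$$|E_f\{\beta(Y_0)V\}|\geq\delta\exp(-C\ell^2). \tag{4.6}$$

Under $\tilde f$, the variable $Y_1^r-\tilde m_r(Y_0)$ has conditional mean zero given the past. Under $f$, its conditional mean is $\beta(Y_0)$. Write $\tilde m_r=T+R$ as in (4.5), with $M=\lfloor d/2\rfloor$. Then

$$E_f\{\beta(Y_0)V\}=(E_f-E_{\tilde f})[\{Y_1^r-T(Y_0)\}V]-(E_f-E_{\tilde f})\{R(Y_0)V\}.$$

After a shift of time, the first term involves only monomials indexed by $\mathcal J(d)$. It is at most $n^{-1/2}\exp(Cd\ln d)$ in modulus by (4.3). In the second term, $R(Y_0)V$ has Lipschitz constant at most $\exp(C\ell-cd^{1/\gamma})$ for the maximum norm. The coupling (2.2) and (4.6) therefore yield

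$$\delta\exp(-C\ell^2)\leq n^{-1/2}\exp(Cd\ln d)+\delta\exp(C\ell-cd^{1/\gamma}).$$

Since $d^{1/\gamma}/\ell^2\to\infty$, the last term is eventually at most half of the left-hand side. Hence

$$\delta\leq n^{-1/2}\exp(Cd\ln d).$$

This also holds if $\delta\leq1/n$. Because $d\ln d=o(\ell^{2\gamma+1})$, inequality (4.1) follows from (4.4). The numbers $(\ln n)^{-2}$ are summable along powers of two, so the Borel–Cantelli lemma gives the last assertion. □

PROOF OF COROLLARY 1. Let $\delta=\delta(f,\hat f)$. The density $g$ has bounded variation and compact support, so

$$\int|p_f(x,y)-p_{\hat f}(x',y)|\,dy\leq C(|x-x'|+\delta)\qquad(x\in I,\ |x'|\leq B).$$

Couple the two chains at time zero by (2.2), and couple each later transition maximally. They then agree at times $1,\ldots,d$ except with probability at most $Cd\delta$. This proves the first assertion. By Bayes' formula, the filter is a ratio of expectations of bounded functions of $(Y_1,\ldots,Y_d)$. For Gaussian noise, its denominator is bounded away from zero on compact sets. The second assertion follows. □

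PROOF OF THEOREM 3. Let $d=d_n'$, so that $\exp(Cd\ln d)=n^{o(1)}$. Work on the intersection of the events of Theorem 2 and Lemma 5. By (2.2),

$$|(E_f-E_{\hat f})\{\tilde m(Y_0)\boldsymbol Y_0^{\boldsymbol j}\}|\leq C^dr_n$$

for all $\tilde m\in\mathcal M$ and $\boldsymbol j\in\mathcal J(d)$. Since $m$ is a competitor in (2.5), the function $\beta=\hat m-m$ satisfies

$$\max_{\boldsymbol j\in\mathcal J(d)}|E_f\{\beta(Y_0)\boldsymbol Y_0^{\boldsymbol j}\}|\leq n^{-1/2+o(1)}, \tag{4.7}$$

where $\beta$ is held fixed in the expectation.

Choose $\kappa<\kappa'<\kappa_0$ and then $\theta\in(A,1)$ with $b\kappa'^2<\ln(1/\theta)$. Put $w=\exp\{-\kappa'(\ln n)^{1/2}\}$. Suppose that $\|\beta\|>w^s$. Since $\|\beta^{(s)}\|\leq2C_2$, Theorem 1 applies with $\nu=C/w$ for large $n$. It bounds the left-hand side of (4.7) below by

$$n^{-b\kappa'^2/\{2\ln(1/\theta)\}+o(1)},$$

which contradicts (4.7). Therefore $\|\beta\|\leq w^s$. Lemma 1 with $N=s$ gives $\|\beta^{(i)}\|\leq Cw^{s-i}$, which implies (4.2). The almost sure statement follows as in Theorem 2. □

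## 5. LOWER BOUNDS

### 5.1. *Main results*

In this section Condition 1 holds and the noise is $N(0,\tau^2)$ with $\tau>0$. We take $\psi(z)=z$ and conditionally independent responses with

$$P(Z_t=z\mid\{Y_u\})=\tfrac12\{1+zm(Y_t)\},\qquad z=\pm1. \tag{5.1}$$

Suprema over $m$ refer to $m\in\mathcal M$ with $|m|\leq1/2$, so Condition 5 holds. Infima are over all estimators $T_n$ based on $(X_t,Z_t)$, $1\leq t\leq n$.

THEOREM 4. *Suppose that the signal is known to satisfy $Y_t=AY_{t-1}+ve_t$, a model in $\mathcal F$. Let $D\subset I$ be an interval of positive length, let $\kappa>\kappa_0$ and let $0\leq i<s$. Then*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_m\ P\left[\sup_D|T_n-m^{(i)}|\geq\exp\{-(s-i)\kappa(\ln n)^{1/2}\}\right]\geq\frac12.$$

Thus $\kappa_0$ is the exact minimax constant under Conditions 1–5 whenever $\mathcal F$ contains such a linear model with the covering property. That property is automatic for $A\geq1/2$. The next theorem shows that the covering property cannot be dropped.

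THEOREM 5. *Let $f\in\mathcal F$ be analytic near $[-B,B]$, and suppose that (1.4) fails. Let $\epsilon>0$.*

(i) *Even when $f$ is known,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_m\ P\left[\sup_I|T_n-m|\geq(\ln n)^{-s-\epsilon}\right]\geq\frac12.$$

(ii) *Suppose also that $\gamma>1$, and that $f$ satisfies Condition 2 with smaller values of $A$ and $C_1$ and a larger value of $a$. Then there are $f^\pm\in\mathcal F$, depending on $n$, which have range $I$, converge uniformly to $f$, and satisfy*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \max_\pm\ P_{f^\pm}\left[\sup_I|T_n-f_1^\pm|\geq n^{-\epsilon}\right]\geq\frac12$$

*when only $X_1,\ldots,X_n$ are observed.*

REMARK 2. The gain in Theorem 3 comes from serial dependence and not from the marginal law. Suppose that the $Y_t$ were i.i.d. with the same known density $\pi$. Let $M=\lceil\ln n\rceil$, and take $M+2$ disjoint translates in $I$ of a smooth bump of unit height and width of order $1/M$. Some nonzero combination $m$ is orthogonal in $L_2(\pi)$ to all polynomials of degree at most $M$. Scale it so that its largest coefficient has modulus $cM^{-s}$; then $m\in\mathcal M$. By the Hermite expansion of the normal density, the laws of $(X_1,Z_1)$ under $m$ and under $0$ differ in total variation by at most $\sum_{j>M}(B/\tau)^j/(j!)^{1/2}=o(1/n)$. No rate faster than $(\ln n)^{-s}$ is then possible.

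### 5.2. *Proofs*

In each proof we construct two hypotheses whose laws for the data approach each other in total variation. Under one of them, any estimator errs by at least half of their separation with probability at least $1/2-o(1)$.

PROOF OF THEOREM 4. After rescaling we may take $v=1$. Fix $j_0$ with $A^{j_0}\leq1/3$. Choose an interior point $y_0$ of $D$ that is not fixed by any composition of between $1$ and $j_0$ of the maps $S_i$. This excludes only finitely many points. By continuity there is an $r_0>0$ with the following property.

(P) If $1\leq t-t'\leq j_0$ and both $Y_{t'}$ and $Y_t$ are within $r_0$ of $y_0$, then one of $e_{t'+1},\ldots,e_t$ is farther than $r_0$ from every $\omega_i$.

Let $0\leq\phi\leq1$ be Gevrey of order two, supported within $r_0$ of $y_0$, and equal to one near $y_0$. For a large integer $L$ put

$$K=A^{-L},\qquad m(y)=cK^{-s}\phi(y)\cos(Ky).$$

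For small $c$ this function is admissible, and $\sup_D|m^{(i)}|\geq cK^{i-s}$. We compare it with the zero function.

*Step 1. Reduction to a window of length $L$.* The law of $\{X_t\}$ is the same under both hypotheses. Apply the chain rule for Kullback–Leibler divergence, and bound each term by the corresponding chi-squared divergence. The divergence of the data under $m$ from the data under $0$ is then at most

$$\sum_{t=1}^nE\left[E\{m(Y_t)\mid X_1,\ldots,X_n,Z_1,\ldots,Z_{t-1}\}^2\right]. \tag{5.2}$$

Each term can only increase under further conditioning. We add all $(X_u,Z_u)$ with $u\leq0$, the signal up to time $t-L$, and the innovations after time $t$.

Given those innovations, observing $X_t,\ldots,X_n$ is equivalent to observing $A^lY_t+\varepsilon_{t+l}$ for $0\leq l\leq n-t$. By sufficiency, this is a single Gaussian measurement of $Y_t$ with variance between $(1-A^2)\tau^2$ and $\tau^2$.

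Relabel $t$ as $L$. By the Markov property, the relevant data are $Y_0$, measurements $x_1,\ldots,x_L$ of $Y_1,\ldots,Y_L$ with variances $\tau_t^2$, and responses $z_1,\ldots,z_{L-1}$. Let $\mathcal R$ be the law under which these measurements are independent $N(0,\tau_t^2)$ variables and the responses are independent fair signs. The likelihood relative to $\mathcal R$ is $\Lambda\Pi$, where

$$\Lambda=\exp\left\{\sum_{t=1}^L(x_tY_t-Y_t^2/2)/\tau_t^2\right\},\qquad\Pi=\prod_{t=1}^{L-1}\{1+z_tm(Y_t)\}.$$

Each term of (5.2) is therefore at most $E\int(U^2/V)\,d\mathcal R$, with

$$U=E\{m(Y_L)\Lambda\Pi\mid Y_0\},\qquad V=E(\Lambda\Pi\mid Y_0)\geq\exp\left(-CL-C\sum|x_t|\right). \tag{5.3}$$

*Step 2. The oscillatory integrals.* We claim that

$$|U|\leq A^{bL^2/2}\exp\left(CL\ln L+C\sum|x_t|\right). \tag{5.4}$$

Expand $\Pi$ and write each cosine as a sum of exponentials. Then $U$ is a sum of at most $3^L$ terms with coefficients of modulus at most one. The terms are indexed by sets $\mathcal T\subset\{1,\ldots,L\}$ containing $L$, and by signs $\epsilon_t$ for $t\in\mathcal T$. Each has the form

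$$\int\exp\left(\mathrm i\sum_u\zeta_ue_u\right)\Psi(\boldsymbol e)\prod_{u=1}^Lg(e_u)\,d\boldsymbol e, \tag{5.5}$$

where

$$\Psi=\Lambda\prod_{t\in\mathcal T}\phi(Y_t),\qquad\zeta_u=K\sum_{t\in\mathcal T,\,t\geq u}\epsilon_tA^{t-u}.$$

Moving every $e_u$ within a complex unit disc moves each $Y_t$ by at most $1/(1-A)$. Use Cauchy's estimate for $\Lambda$, the Gevrey bound for $\phi$, and Leibniz' rule. These show that all derivatives of $\Psi$ of total order at most $bL$ are bounded by $\exp(CL\ln L+C\sum|x_t|)$.

Let $t(u)$ be the smallest element of $\mathcal T\cap[u,L]$. If the elements of this set are more than $j_0$ apart, then the choice of $j_0$ gives

$$|\zeta_u|\geq\tfrac12KA^{t(u)-u}. \tag{5.6}$$

Suppose first that all elements of $\mathcal T$ are more than $j_0$ apart. Then $|\zeta_u|\geq A^{-u}/2$ for every $u$. The distributional derivatives of $g$ of order at most $b$ are finite measures. We may therefore integrate (5.5) by parts $b$ times in each variable. This produces the factor $C^L\prod_uA^{bu}\leq C^LA^{bL^2/2}$.

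Otherwise let $t'<t$ be the last pair of consecutive elements of $\mathcal T$ with $t-t'\leq j_0$. By (5.6), $|\zeta_u|\geq cK$ for $t'<u\leq t$. Let $0\leq\chi\leq1$ be Gevrey of order two, zero near each $\omega_i$, and one at distance $r_0$ or more from all of them. By (P), on the support of $\Psi$,

$$1=\sum_{t'<u\leq t}\chi(e_u)\prod_{t'<u'<u}\{1-\chi(e_{u'})\}.$$

Insert this identity in (5.5). The function $g\chi$ is Gevrey of order two on $R$ and has compact support. In the $u$th term, integrate by parts $bL$ times in $e_u$. This produces the factor $(cK)^{-bL}\exp(CL\ln L)\leq A^{bL^2}\exp(CL\ln L)$. Thus (5.4) holds in both cases.

*Step 3. Conclusion.* By (5.3) and (5.4), the sum (5.2) is at most $nA^{bL^2}\exp(CL\ln L)$. Take $\kappa_0<\kappa'<\kappa$ and $L=\lceil\kappa'(\ln n)^{1/2}/\ln(1/A)\rceil$. The divergence is then at most $n^{1-(\kappa'/\kappa_0)^2+o(1)}$, which tends to zero. Pinsker's inequality gives convergence in total variation. The separation is at least $c\exp\{-(s-i)\kappa'(\ln n)^{1/2}\}$, which proves the theorem. □

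PROOF OF THEOREM 5. Choose a closed interval $G$ of positive length in the interior of $I$ that does not meet $\bigcup_iS_i(I)$. Fix $\gamma_1>1$. Let $0\leq\phi\leq1$ be Gevrey of order $\gamma_1$, supported in $G$, and equal to one on a subinterval. Put

$$u^\pm(y)=\pm\delta_1\phi(y)\cos(Ky),\qquad m^\pm(y)=\pm\delta_2\phi(y)\cos(Ky),\qquad f^\pm=(f_1+u^\pm,f_2),$$

where $K=(C_3\ln n)^{\gamma_1}$ and $C_3$ is large.

For (i), take $\delta_1=0$ and $\delta_2=cK^{-s}$, with $s\gamma_1<s+\epsilon$. For (ii), take $\delta_2=0$ and $\delta_1=\exp(-K^{1/\gamma_2})=n^{-o(1)}$, with $\gamma_1<\gamma_2<\gamma$. In the latter case Leibniz' rule gives

$$|(u^\pm)^{(r)}|\leq\delta_1^{1/2}C^{r+1}(r!)^{\gamma_2}\qquad(r\geq0).$$

For large $n$, the maps $S_i+u^\pm$ are monotone and agree with $S_i$ at the ends of $I$. They therefore map $I$ onto $S_i(I)$. It follows that $f^\pm\in\mathcal F$ and, by contraction, that both models have range $I$. The separations are large enough in both cases. It remains to compare the laws of the data under $(f^+,m^+)$ and $(f^-,m^-)$.

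*Step 1. The law of the future is analytic in the present state.* Regard laws of observations as elements of complex $L_1$ spaces, with norm $|\cdot|_1$. Let $\Phi(y,w)$ be the product of the $N(y,\tau^2)$ law and the law of a sign with mean $w$. It extends to an entire function of $(y,w)$.

Let $Q_t(x,v)$ be the law, under the minus model, of the observations at times $t+1,\ldots,n$ when $Y_{t+1}$ has density $p(x,\cdot-v)$. Here $p$ is the kernel (2.1) of $f$. We call $(x,v)$ admissible if $x\in I$ and all the points $S_i(x)+v$ lie in $I$. Then $Q_n=1$ and

$$Q_{t-1}(x,v)=\int p(x,y-v)\Xi_t(y)\,dy,\qquad\Xi_t(y)=\Phi\{y,m^-(y)\}\otimes Q_t\{y,u^-(y)\}. \tag{5.7}$$

Fix $A<A'<1$. We claim that there is an $r>0$, independent of $t$ and $n$, with the following property. For each $x_0\in I$, the function $Q_t$ agrees at admissible points with a holomorphic function on

$$|x-x_0|<r,\qquad|v|<(1-A')r \tag{5.8}$$

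whose norm is at most two.

Take $r$ smaller than the distance from $G$ to $\bigcup_iS_i(I)$, and so small that $|S_i'|\leq A'$ on the complex $r$-neighbourhood of $I$. The claim holds for $t=n$. Suppose that it holds for $t$. Within $r$ of $S_i(x_0)$ we have $\Xi_t(y)=\Phi(y,0)\otimes Q_t(y,0)$. Thus $\Xi_t$ extends holomorphically to the disc of radius $r$ about $S_i(x_0)$, with norm at most four if $r$ is small. On (5.8), the point $S_i(x)+v$ lies in this disc.

Let $p_i$ be (2.1) with $g_i$ in place of $g$. Write the $i$th piece of the integral (5.7) as the integral of $p_i(x,y-v)\Xi_t(y)$ along the three segments joining

$$S_i(x)+v,\qquad S_i(x_0),\qquad S_{i+1}(x_0),\qquad S_{i+1}(x)+v.$$

This expression is holomorphic on (5.8), and it has the correct value at admissible points. On the middle segments, $|\Xi_t|_1=1$ and $|p_i(x,y-v)-p_i(x_0,y)|\leq Cr$. Together they contribute at most $1+Cr$ to the norm. The outer segments have length at most $r$ and contribute at most $Cr$. For small $r$ the total is at most two, which proves the claim.

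*Step 2. Changing the sign at one time.* Start both chains at time $-n$ from the same point of $I$. By contraction, this changes each law of the data by $o(1)$ in total variation. Pass from one model to the other in at most $2n+1$ steps. At step $t$, the plus model is used before time $t$ and the minus model after it. We change the sign used for $Z_t$ and for the transition out of $Y_t$. The starting point may be taken outside $G$, so that the step $t=-n$ has no effect.

Condition on the past, with $Y_{t-1}=x$ and $v=u^+(x)$. The change in the law of the remaining observations is

$$\int_G[W\{y,\phi(y)\cos Ky\}-W\{y,-\phi(y)\cos Ky\}]\,dy, \tag{5.9}$$

where

$$W(y,\zeta)=p(x,y-v)\,\Phi(y,\delta_2\zeta)\otimes Q_t(y,\delta_1\zeta).$$

The breaks of $p(x,\cdot-v)$ lie in $\bigcup_iS_i(I)$, away from $G$. By Step 1, $W$ therefore has a holomorphic extension, bounded by $C$, for $y$ in a disc of fixed radius about any point of $G$ and $|\zeta|\leq\Omega$. Here $\Omega=c/\max(\delta_1,\delta_2)\to\infty$. Write $W=\sum_jW_j(y)\zeta^j$. Then (5.9) equals

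$$2\sum_{j\text{ odd}}\int W_j(y)\phi(y)^j\cos^j(Ky)\,dy.$$

Cauchy's estimates and Leibniz' rule give

$$|(W_j\phi^j)^{(N)}|_1\leq(C/\Omega)^jC^N(N!)^{\gamma_1}.$$

For odd $j$, the function $\cos^j(Ky)$ is an average of exponentials whose frequencies have modulus at least $K$. Integrate by parts $N=\lfloor cK^{1/\gamma_1}\rfloor$ times and sum over $j$. The norm of (5.9) is then at most $C\exp(-cK^{1/\gamma_1})=Cn^{-cC_3}$.

Summing over the steps, the total variation distance between the two models is at most $Cn^{1-cC_3}+o(1)$. It tends to zero if $C_3$ is large. □

## REFERENCES

BUTUCEA, C. and TSYBAKOV, A. B. (2008) Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.* 52, 24–39 and 237–49.

CHEN, X. and CHRISTENSEN, T. M. (2015) Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* 188, 447–65.

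CHENEY, E. W. (1966) *Introduction to Approximation Theory*. New York: McGraw-Hill.

COMTE, F. (2004) Kernel deconvolution of stochastic volatility models. *J. Time Ser. Anal.* 25, 563–82.

COMTE, F., LACOUR, C. and ROZENHOLC, Y. (2010) Adaptive estimation of the dynamics of a discrete time stochastic volatility model. *J. Econometrics* 154, 59–73.

FAN, J. and MASRY, E. (1992) Multivariate regression estimation with errors-in-variables: asymptotic normality for mixing processes. *J. Multivariate Anal.* 43, 237–71.

FAN, J. and TRUONG, Y. K. (1993) Nonparametric regression with errors in variables. *Ann. Stat.* 21, 1900–25.

FRANKE, J., HÄRDLE, W. and KREISS, J.-P. (2003) Nonparametric estimation in a stochastic volatility model. In *Recent Advances and Trends in Nonparametric Statistics* (eds Akritas, M. G. and Politis, D. N.). Amsterdam: Elsevier, pp. 303–13.

GASSIAT, E., LE CORFF, S. and LEHÉRICY, L. (2020) Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.* 21(115), 1–40.

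HANSEN, B. E. (2008) Uniform convergence rates for kernel estimation with dependent data. *Economet. Theory* 24, 726–48.

HAUSMAN, J. A., NEWEY, W. K., ICHIMURA, H. and POWELL, J. L. (1991) Identification and estimation of polynomial errors-in-variables models. *J. Econometrics* 50, 273–95.

HU, Y. and SHUM, M. (2012) Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics* 171, 32–44.

JIRAK, M., MEISTER, A. and REISS, M. (2014) Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Stat.* 42, 1970–2002.

KONG, E., LINTON, O. and XIA, Y. (2010) Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Economet. Theory* 26, 1529–64.

LACOUR, C. (2008) Adaptive estimation of the transition density of a particular hidden Markov chain. *J. Multivariate Anal.* 99, 787–814.

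LALLEY, S. P. (1999) Beneath the noise, chaos. *Ann. Stat.* 27, 461–79.

LASOTA, A. and YORKE, J. A. (1973) On the existence of invariant measures for piecewise monotonic transformations. *Trans. Am. Math. Soc.* 186, 481–88.

MASRY, E. (1996) Multivariate local polynomial regression for time series: uniform strong consistency and rates. *J. Time Ser. Anal.* 17, 571–99.

STONE, C. J. (1982) Optimal global rates of convergence for nonparametric regression. *Ann. Stat.* 10, 1040–53.

TONG, H. (1990) *Non-linear Time Series: A Dynamical System Approach*. Oxford: Oxford University Press.

WU, Y. and YANG, P. (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Stat.* 48, 1981–2007.
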